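# Limits of $L_1$-Penalized Estimation on Long Image Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract** Dalalyan and Keriven estimate camera positions and scene points by a maximum a posteriori (MAP) rule that penalizes the $L_1$-norm of an outlier vector. We determine how far a change of prior can improve this rule on an image sequence. The model is a nondegenerate chain of $L$ links, each joining $D$ cameras to $D$ points, with independent additive uniform outliers. Once the expected number of outliers exceeds a constant times $D^4$, the rule fails on some scene for every data-independent prior on the geometry, convex or not. This number does not grow with $L$. For noise-free inliers, a small outlier rate and $D\gtrsim\log L$, the bound is sharp: one linear program is exact up to order $D^4$. In the same regime the original program is generically exact only up to order $D$, while treating the links separately tolerates a constant fraction of outliers. We also study the authors' observation that estimated depths are smaller than true depths. Without noise, it holds in the $L_1$-norm in the range where the new program is exact, but can fail on closed sequences by an arbitrarily large factor in every $L_p$-norm with $p>1$.

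**Keywords** Structure from motion · Robust estimation · Lower bounds · Scale drift

## 1 Introduction

When camera orientations are known, a reprojection error multiplied by its depth is linear in the unknown positions. Dalalyan and Keriven [3] use this fact to remove outliers with one linear program (LP). They derive it as a MAP estimator, with a uniform prior on configurations whose depths are at least one. They prove exact recovery in the noise-free case under a condition of restricted isometry type.

Their analysis does not say how many outliers a large scene can contain, or whether another prior would do better. They also report, without a proof, that the estimated depths never exceeded the true ones in their experiments [3, Sect. 7.5]. This matters because their error bound for noisy data contains the $L_2$-norm of the estimated depths.

We study these questions for a sequence of $L$ links, each with $D^2$ measurements. Every measurement is an outlier with probability $\varepsilon$, so the expected number of outliers is $S=\varepsilon LD^2$. Our main result is that no prior on the geometry gives exact recovery on all regular scenes when $S\gg D^4$. If moreover $\varepsilon D\gg\log(LD)$, the mean relative error on some such scene is bounded below by a constant.

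For noise-free inliers, small $\varepsilon$ and $D\gg\log L$, we obtain the following limits for exact recovery, up to constant factors.

| Estimator | Largest tolerated $S$ |
|---|---|
| LP of [3], when the least depth is attained once | $D$ |
| MAP rule with the best prior on the geometry | $D^4$ |
| One LP per link, followed by gluing | $LD^2$ |

Here is the heuristic. The cost of an outlier is proportional to its depth, so outliers favour shrinking their part of the scene. A prior can cancel the mean of this force, but its fluctuations have size $\sqrt S$. Rescaling one half of the sequence relative to the other costs the inliers only about $D^2$. The fluctuations therefore win when $S\gg D^4$.

Sections 2 and 3 describe the geometry and the estimators. Section 4 states the results for open sequences, and Section 5 compares them with earlier work. Section 6 gives the counterexample on a closed sequence. Section 7 concludes, and all proofs are in Section 8.

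## 2 Translation estimation and triangulation along a sequence

A *sequence* consists of layers $V_0,\dots,V_L$, each with $D\ge2$ nodes. Even layers contain calibrated cameras and odd layers contain scene points. Each camera sees all the points of the adjacent layers. The measurements between $V_{z-1}$ and $V_z$ form the *link* $E_z$, and there are $N=LD^2$ measurements in total. In a sum over measurements $e$, the letter $z$ denotes the link containing $e$.

A configuration $\theta$ assigns a position $\theta_p\in\mathbb R^3$ to each node, up to a common translation. For $e=(i,j)$, where camera $i$ has the known rotation $R_i$, put
$$y_e(\theta)=R_i(\theta_j-\theta_i),\qquad d_e(\theta)=y_{e,3}(\theta),\qquad \pi(y)=(y_1,y_2)/y_3 .$$
Thus $d_e$ is the depth and $\pi(y_e)$ is the image point. Let $\Theta_+$ be the set of configurations with positive depths. Stars denote values at the true scene $\theta^*$, and $|\cdot|$ is the Euclidean norm. Since scale is not identifiable, we measure the error by
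$$\operatorname{err}(\theta,\theta^*)=\inf_{\lambda>0}\frac{\sum_e|\lambda y_e(\theta)-y_e^*|}{\sum_e|y_e^*|}.$$
An estimate is *exact* if it is a positive multiple of $\theta^*$.

**Definition 1** A scene $\theta\in\Theta_+$ is *$\beta$-regular* if the following hold after it is scaled so that $\min_ed_e=1$.

1. $|y_e|\le\beta$ for all $e$.
2. In each link, at least $D^4/\beta$ quadruples $(p,p',q,q')\in V_{z-1}^2\times V_z^2$ are *good*. This means that
$$|\det(\theta_q-\theta_p,\ \theta_{q'}-\theta_p,\ \theta_q-\theta_{p'})|\ge1/\beta,$$
the line through $\theta_p,\theta_{p'}$ is at distance at least $1/\beta$ from every node of $V_z$, and the line through $\theta_q,\theta_{q'}$ is at distance at least $1/\beta$ from every node of $V_{z-1}$.

Section 6 gives examples with an absolute constant $\beta$ for all $D$ and $L$.

**Definition 2** Given a scene $\theta^0$, fix the position $o_z$ of one node in each layer. For positive numbers $a_0,\dots,a_L$, choose maps $F_z(w)=a_zw+b_z$ such that $F_z(o_{z-1})=F_{z-1}(o_{z-1})$. Applying $F_z$ to layer $z$ gives the *drift* of $\theta^0$ with profile $a$.

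## 3 Robust estimation with an arbitrary prior

### 3.1 The statistical model

We observe
$$x_e=\pi(y_e^*)+\xi_e .$$
Each $e$ belongs to the outlier set $O$ with probability $\varepsilon\in(0,1/2]$. For an outlier, $\xi_e$ is uniform on $[-1,1]^2$. For an inlier, $\xi_e$ follows a fixed noise law, and the *noise-free case* is $\xi_e=0$. Different measurements are independent.

Put $S=\varepsilon N$, and let $\Delta$ be the largest number of outliers incident to one node. Always $\Delta\le2D$, and Chernoff's bound gives
$$\mathbf P(\Delta>4\varepsilon D)\le2LD\,e^{-2\varepsilon D/3}.\tag{1}$$

### 3.2 Estimators of MAP type

The prior in [3] has the form $p_1(\theta)f(\|\omega\|_1)$, where $\omega$ is the outlier vector and $f$ is decreasing. For a given $\theta$ and an inlier threshold $\sigma$, the least feasible value of $\|\omega\|_1$ is
$$\Phi_x(\theta)=\sum_ed_e(\theta)\,\rho\big(x_e-\pi(y_e(\theta))\big),\tag{2}$$
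with $\rho(w)=(|w_1|-\sigma)_++(|w_2|-\sigma)_+$.

We allow any Lipschitz function $\rho:\mathbb R^2\to\mathbb R$ that is $C^1$ with nonzero gradient near some point of $(-1,1)^2$. For $0\le\sigma<1$, this includes the loss above and the losses $(\|w\|_p-\sigma)_+$, $1\le p\le\infty$.

**Definition 3** An estimator $\hat\theta$ is of *MAP type* if it is measurable and
$$\hat\theta(x)\in\arg\min_{\theta\in K}G\big(\theta,\Phi_x(\theta)\big).$$
Here $K\subset\Theta_+$ is any set, and $G:K\times\mathbb R\to\mathbb R$ is any function that is strictly increasing in its second argument. Neither depends on the data. The estimator may return no answer, in which case its error is $+\infty$.

This covers every prior $p_1$ and every positive, strictly decreasing $f$. It also covers nonconvex normalizations and regularizers.

In the noise-free case we use $\rho=\|\cdot\|_1$. Then $\Phi_x(\theta)=\sum_e\|(y_{e,1},y_{e,2})-d_ex_e\|_1$ is defined for all $\theta$, and the LP of [3] is
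$$\min\Phi_x(\theta)\quad\text{s.t.}\quad d_e(\theta)\ge1\ \ \forall e.\tag{3}$$
We compare it with the LP that fixes the mean depth:
$$\min\Phi_x(\theta)\quad\text{s.t.}\quad \sum_ed_e(\theta)=N,\quad d_e(\theta)\ge0\ \ \forall e.\tag{4}$$
Both are of MAP type, if a solution with a zero depth is counted as no answer.

## 4 Accuracy of estimation

The positive constants $c,C$ depend only on $\beta$ and $\rho$, and may change from line to line. The constant $\beta'$ depends only on $\beta$.

### 4.1 A lower bound for every prior

**Theorem 1** *Let $\theta^0$ be $\beta$-regular, let the inlier noise law be arbitrary, and assume $S\ge CD^4$. For every estimator of MAP type, there is a $\beta'$-regular drift $\theta^*$ of $\theta^0$, with profile in $[1/2,3/2]$, such that*
$$\mathbf P_{\theta^*}\Big(\operatorname{err}(\hat\theta,\theta^*)\ge c\,\frac{\varepsilon D}{\Delta}\Big)\ge1-2e^{-cS/D^4}.$$

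The error level is always at least $c\varepsilon/2$. Outside the event in (1), it is at least the constant $c/4$. The prior may depend on $\theta^0$, on $\varepsilon$ and on the noise law.

### 4.2 The noise-free case

Put
$$P_0=2LD\,e^{-cD}+2\exp\Big(-\frac{cD^4}{S+D^2}\Big).$$
This is small when $D\gg\log(2L)$ and $S\ll D^4$. The next theorem therefore shows that the order $D^4$ in Theorem 1 is sharp.

**Theorem 2** *Let $\theta^*$ be $\beta$-regular, let the inliers be noise-free, and assume $\varepsilon\le c$. With probability at least $1-P_0$, the solution of (4) is unique and exact.*

**Corollary 1** *Under the same assumptions, solve (4) separately on each link, and align consecutive solutions on their common layer by scaling and translation. The result is exact with probability at least $1-4LDe^{-cD}$.*

For example, fix a small $\varepsilon$, take $D=\lceil C\varepsilon^{-1}\log L\rceil$, and let $L\to\infty$. With probability tending to one, every estimator of MAP type has a constant error on some regular scene, while the linkwise estimator recovers that scene exactly.

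We now turn to the original program.

**Theorem 3** *Assume that the inliers are noise-free. In (a) and (b), let $\theta^*$ be $\beta$-regular with $\min_ed_e^*=1$.*

*(a) If $\varepsilon\le c$, then with probability at least $1-P_0$ every solution $\hat\theta$ of (3) satisfies*
$$\sum_ed_e(\hat\theta)\le\sum_ed_e^*,\qquad \operatorname{err}(\hat\theta,\theta^*)\le C\,\frac{|O|}{D^2},$$
*and is exact if $|O|\le cD$.*

*(b) If the least depth is attained only once and $S\ge CD$, then with probability at least $1-e^{-cS}$ no solution of (3) is exact.*

*(c) If $S\ge CD^2$, every $\beta$-regular scene has a $\beta'$-regular drift $\theta^*$ for which, with probability at least $1-3e^{-cS}$, every solution of (3) has error at least $c\varepsilon D/\Delta$.*

The first inequality in (a) is the observation of [3, Sect. 7.5] in the $L_1$-norm. On the event in (b), no sufficient condition for exact recovery by (3) can hold, including that of [3, Thm. 2].

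### 4.3 Discussion on assumptions

Theorem 1 concerns a single minimization in which the data enter only through (2). It does not cover the refitting and reweighting steps of [3, Sect. 4.3]. Nor does it cover ShapeFit [5], whose constraint depends on the data, or LUD [10], whose loss is not homogeneous.

Theorem 2 uses the fact that $\mathbf E\|\xi_e\|_1$ is the same for all $e$. This is why fixing the mean depth cancels the mean force of the outliers. We make no such claim when the outlier rate varies along the sequence.

## 5 Relation to previous work

Sums of slack variables of the form (2) also appear in the outlier removal methods of Ke and Kanade [7] and of Olsson, Eriksson and Hartley [9].

After [3], exact recovery from corrupted directions was proved for ShapeFit by Hand, Lee and Voroninski [5], and for LUD by Lerman, Shi and Zhang [8]. Their main probabilistic results concern Gaussian locations on Erdős–Rényi graphs.

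The closest positive result is [4], which treats cameras and points together and tolerates a constant fraction of adversarial outliers in high dimension. Its deterministic theorem requires every pair of cameras to share points, which excludes long sequences. Our Lemma 3 uses the rigidity of four-cycles, as [4] does, and the linear normalization in (4) is in the spirit of ShapeFit.

Shrinkage and collapse of particular estimators are discussed in [8, 10, 12]. We know of no earlier lower bound that holds for every data-independent normalization and prior, or that identifies the largest tolerable number of outliers on a sequence.

The heuristic in Section 1 is the domain argument of Imry and Ma [6] for random-field magnets. Perturbing a random environment at small probabilistic cost is related to the methods of Aizenman and Wehr [1] and Chatterjee [2]. The packing and change of measure are standard in minimax theory [11]. Here, however, the scenes can be easy to distinguish statistically. The obstruction comes from the optimality inequalities that the estimator must satisfy.

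## 6 An example in which the depths grow

Let all rotations be the identity, and let $t$ range over $D$ equally spaced numbers from $-1/2$ to $1/2$. Given numbers $a_z\ge1$ and horizontal vectors $\tau_z$, put $o_0=0$ and $o_z=o_{z-1}+a_z\tau_z$. Place the nodes of layer $z$ at
$$o_z+a_z(t,0,0)\quad(z\text{ even}),\qquad o_z+a_z(0,t,1)\quad(z\text{ odd}).\tag{5}$$
Consecutive layers lie on perpendicular horizontal lines whose heights differ by at least one. The determinant in Definition 1 is, in absolute value, this height difference times the two segment lengths. Hence, if $a_z\le40$ and $|\tau_z|\le2$, the scene is $\beta$-regular for an absolute constant $\beta$.

Call a sequence *closed* if $L$ is even and $V_L=V_0$. Take even integers $n\ge k$, and divide $L=3n+k$ links into four consecutive stretches, with $\mu=(n-k)/(80n)$:

| Stretch | Links | $\tau_z$ | $a_z$ |
|---|---|---|---|
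| $I_1$ | $n$ | $(1,0,0)$ | $1$ |
| $I_2$ | $n$ | $(-\mu,1,0)$ | $40$ |
| $I_3$ | $k$ | $(-1,0,0)$ | $1$ |
| $I_4$ | $n$ | $(-\mu,-1,0)$ | $40$ |

Since $\sum_za_z\tau_z=0$, this defines a closed scene $\theta^*$ along a trapezoid. All depths on link $z$ equal $a_z$.

**Theorem 4** *There are absolute constants $c,C$ with the following property. Let $\varepsilon\le c$, $k=2\lceil C/\varepsilon\rceil$, and let the inliers be noise-free. With probability at least $1-LDe^{-cD}-2Le^{-c\varepsilon D^2}$, every solution of (3) for this scene satisfies*
$$\|d(\hat\theta)\|_p\ge c\,(\varepsilon L)^{1-1/p}\,\|d(\theta^*)\|_p,\qquad 1<p\le\infty,$$
*where $d$ is the vector of depths.*

For fixed $\varepsilon$, let $L\to\infty$ with $D$ a large multiple of $\log L$. The factor diverges and the probability tends to one. Thus neither the entrywise inequality observed in [3] nor its $L_2$ version is a general property of the LP. The example lies outside the hypotheses of [3, Thm. 3] and does not contradict that theorem.

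## 7 Conclusion

The depth factor that makes the criterion of [3] convex also lets outliers act on the local scale. On regular open sequences with independent outliers, no prior on the geometry overcomes this effect beyond order $D^4$ outliers. For noise-free inliers, small $\varepsilon$ and $D\gg\log L$, fixing the mean depth attains this limit, and local estimation followed by gluing exceeds it. Matching upper bounds with noisy inliers remain open.

## 8 Proofs

We use Bernstein's inequality in its maximal form. If $U_k$ are the partial sums of independent centred variables bounded by $b$ in absolute value, with total variance at most $V$, then
$$\mathbf P\big(\max_k|U_k|\ge t\big)\le2\exp\Big(-\frac{t^2}{2V+2bt/3}\Big).$$
The factor 2 is dropped for one-sided bounds. Base scenes $\theta^0$ are scaled to have least depth one, and a superscript $0$ denotes values at $\theta^0$.

**Lemma 1** *Let $\theta$ be a drift of a $\beta$-regular scene $\theta^0$, with $a_z\in[1/2,64\beta^2]$ and $|a_z-a_{z-1}|\le\kappa\le c$. Then $\theta$ is $\beta'$-regular, and for all $e$,*
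$$|y_e(\theta)-a_zy_e^0|\le2\beta\kappa,\qquad|\pi(y_e(\theta))-\pi(y_e^0)|\le C\kappa .$$

*Proof* Two nodes of a layer have a common neighbour, so each layer has diameter at most $2\beta$. Also $F_z(w)-F_{z-1}(w)=(a_z-a_{z-1})(w-o_{z-1})$. Hence the nodes of link $z$ lie within $2\beta\kappa$ of their images under the single map $F_z$. This gives the first bound, and the second follows because depths stay bounded below. In a good quadruple, the determinant bound forces both segments $pp'$ and $qq'$ to have length at least $\beta^{-3}$. So the perturbation changes each quantity in Definition 1 by at most $C\kappa$. ∎

**Lemma 2** *For every configuration $v$,*
$$\sum_{e\in O}|y_e(v)|\le\frac{3\Delta}{D}\sum_e|y_e(v)|.$$

*Proof* For $p,p'\in V_{z-1}$ and $q,q'\in V_z$,
$$|v_q-v_p|\le|v_q-v_{p'}|+|v_{p'}-v_{q'}|+|v_{q'}-v_p|.$$
Average over $(p',q')$ and sum over the outliers $(p,q)$. Each node meets at most $\Delta$ outliers, and each link contains at most $\Delta D$. ∎

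### Proof of Theorem 1

We build many drifts and couple their data so that the estimator can succeed for at most one of them.

*Step 1: the scenes.* Put
$$\ell=\lceil C_2D^2/\varepsilon\rceil,\qquad B=\lfloor L/\ell\rfloor,\qquad\delta=\frac{C_1}{\varepsilon\ell}.$$
We choose $C_1$ first and $C_2$ afterwards, so $\ell$ may be assumed large and $\delta$ small. Unnumbered constants do not depend on $C_1,C_2$ until the final conclusion. If $S\ge2C_2D^4$, then $B\ge1$, $B\ell\ge L/2$, and
$$\frac{S}{4C_2D^4}\le B\le\frac{S}{C_2D^4}.\tag{6}$$

Let $\mathcal T\subset\{-1,1\}^B$ be a maximal set with pairwise Hamming distances greater than $B/4$. Balls of radius $B/4$ around its elements cover the cube, so Hoeffding's inequality gives $|\mathcal T|\ge e^{B/8}$.

For $t\in\mathcal T$, set $f_z^t=t_b\sin(2\pi z/\ell)$ when $(b-1)\ell<z\le b\ell$ and $1\le b\le B$. Set $f_z^t=0$ otherwise. Let $\theta^t$ be the drift with profile $a_z^t=1+f_z^t/2$. By Lemma 1 it is $\beta'$-regular, and
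$$|y_e^t-a_z^ty_e^0|+|\pi(y_e^t)-\pi(y_e^0)|\le C/\ell.\tag{7}$$

*Step 2: the coupling.* Put $\eta=10^{-3}$. By the assumption on $\rho$, there are a vector $u$ and a closed disc of radius $3r_0$ in $(-1,1)^2$ on which $|u\cdot\nabla\rho-1|\le\eta$. Fix a nonzero smooth function $\chi$ with values in $[0,1]$, supported in the concentric disc of radius $r_0$. Let $\bar\chi>0$ be its mean over $[-1,1]^2$. For small $|h|$, the map
$$T_h(w)=w+h\chi(w)u$$
is a diffeomorphism of the square, with Jacobian $1+h\,u\cdot\nabla\chi$.

Let $\mathbf P$ be the law of $\Xi=(O,\xi)$, and put $h_e^t=\delta f_z^t/d_e^0$. Define data sets $x^t=x^t(\Xi)$ by
$$x_e^t=\pi(y_e^t)+\begin{cases}T_{h_e^t}(\xi_e),&e\in O,\\ \xi_e,&e\notin O,\end{cases}$$
and write $\Phi_t=\Phi_{x^t}$. Thus the outliers are made slightly more costly where the scene is enlarged.

Set
$$W=\sum_{e\in O}\chi(\xi_e),\qquad W_{tt'}=\sum_{e\in O}\chi(\xi_e)(f_z^t-f_z^{t'})a_z^t .$$
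Over one block, the sines sum to zero and their squares sum to $\ell/2$. Each block with $t_b\ne t'_b$ therefore contributes $\varepsilon\bar\chi D^2\ell/2$ to $\mathbf EW_{tt'}$. Hence $\mathbf EW_{tt'}\ge\bar\chi S/16$ for distinct $t,t'\in\mathcal T$. Let $\mathcal G$ be the event
$$|O|\ge S/2,\qquad W\le2\bar\chi S,\qquad W_{tt'}\ge\bar\chi S/32\quad\text{for all }t\ne t'.$$
By Bernstein's inequality and (6), for large $C_2$,
$$\mathbf P(\mathcal G^c)\le(2+4^B)e^{-cS}\le e^{-B/8}.\tag{8}$$
On $\mathcal G$ we also have $\Delta\ge|O|/(LD)\ge\varepsilon D/2$.

*Step 3: an accurate estimate fits the other data sets better.* We claim that, for a small constant $c_0$, the following holds on $\mathcal G$ for all $\theta\in\Theta_+$ and distinct $t,t'\in\mathcal T$:
$$\operatorname{err}(\theta,\theta^t)<c_0\varepsilon D/\Delta\quad\Longrightarrow\quad\Phi_{t'}(\theta)<\Phi_t(\theta).\tag{9}$$

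Both criteria are positively homogeneous in $\theta$. We may therefore rescale $\theta$ so that $v_e=y_e(\theta)-y_e^t$ satisfies $\sum_e|v_e|\le Cc_0N\varepsilon D/\Delta$. With Lemma 2, this gives
$$\sum_ed_e(\theta)\le CN,\qquad\sum_{e\in O}|v_e|\le Cc_0S.\tag{10}$$

In the data $x^{t'}$, replace each $\pi(y_e^{t'})$ by $\pi(y_e^t)$. By (7), (10) and the Lipschitz property of $\rho$, this changes $\Phi_{t'}(\theta)$ by at most $CN/\ell$. The two data sets now differ only at outliers, and the difference of their criteria is
$$\sum_{e\in O}d_e(\theta)\,\gamma_e\,\chi(\xi_e)\,(h_e^t-h_e^{t'}).$$
Here $\gamma_e$ is a difference quotient of $\rho$ along $u$, taken to be 1 when the increment vanishes. In particular $|\gamma_e|\le C$.

If $|v_e|$ is below a small constant, then $|\pi(y_e^t)-\pi(y_e(\theta))|\le r_0$. Since $\delta|u|\le r_0$, the segment defining $\gamma_e$ then lies in the disc of radius $3r_0$, and $|\gamma_e-1|\le\eta$. For larger $|v_e|$, both $d_e(\theta)$ and $d_e^t$ are at most $C|v_e|$. In either case,
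$$|d_e(\theta)\gamma_e-d_e^t|\le\eta d_e^t+C|v_e|.$$
Together with (7), this yields
$$\big|d_e(\theta)\gamma_e/d_e^0-a_z^t\big|\le2\eta+C/\ell+C|v_e|.$$
Since $|f^t_z-f^{t'}_z|\le2$, we obtain
$$\Phi_t(\theta)-\Phi_{t'}(\theta)\ge\delta\Big[W_{tt'}-\Big(4\eta+\frac C\ell\Big)W-Cc_0S\Big]-\frac{CN}{\ell}.$$
On $\mathcal G$, the bracket is at least $\bar\chi S/128$ when $\ell$ is large and $c_0$ is small. As $\delta S=C_1N/\ell$, a large $C_1$ proves (9).

*Step 4: at most one success.* Let $\mathcal A_t$ be the event $\operatorname{err}(\hat\theta(x^t),\theta^t)<c_0\varepsilon D/\Delta$. Suppose that $\mathcal A_t$, $\mathcal A_{t'}$ and $\mathcal G$ all occur, with $t\ne t'$. Write $\theta=\hat\theta(x^t)$ and $\theta'=\hat\theta(x^{t'})$. Optimality and (9) give
$$G(\theta,\Phi_t(\theta))\le G(\theta',\Phi_t(\theta'))<G(\theta',\Phi_{t'}(\theta'))\le G(\theta,\Phi_{t'}(\theta))<G(\theta,\Phi_t(\theta)),$$
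which is impossible. So the events $\mathcal A_t\cap\mathcal G$ are disjoint. By (8), some $t\in\mathcal T$ has $\mathbf P(\mathcal A_t)\le2e^{-B/8}$.

*Step 5: return to the true outlier law.* Let $\mathbf Q_t$ be the law of $\Xi$ after $T_{h_e^t}^{-1}$ is applied to each outlier error. Under $\mathbf Q_t$, the data $x^t$ follow the model of Section 3.1 with true scene $\theta^t$. Moreover,
$$\frac{d\mathbf Q_t}{d\mathbf P}=\prod_{e\in O}\big(1+h_e^t\,u\cdot\nabla\chi(\xi_e)\big).$$
The function $u\cdot\nabla\chi$ has mean zero on the square. By independence, the second moment of this density is at most $(1+C\varepsilon\delta^2)^N\le e^{C\delta^2S}$. For large $C_2$,
$$C\delta^2S=\frac{CC_1^2LD^2}{\varepsilon\ell^2}\le\frac{2CC_1^2}{C_2}B\le\frac B{16}.$$
The Cauchy–Schwarz inequality gives $\mathbf Q_t(\mathcal A_t)\le\sqrt2\,e^{-B/32}$. Take $\theta^*=\theta^t$ and use (6). ∎

### Two lemmas for the noise-free case

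Let $\theta^*$ be $\beta$-regular with least depth one. Write $\Phi=\Phi_x$ and
$$r_e(\theta)=(y_{e,1},y_{e,2})-d_e\,\pi(y_e^*),\qquad\mathcal R(\theta)=\sum_e\|r_e(\theta)\|_1,\qquad g_e=\|\xi_e\|_1 .$$
Then $\Phi(\theta)=\sum_e\|r_e-d_e\xi_e\|_1$. The $g_e$ are independent, lie in $[0,2]$ and have mean $\varepsilon$. The quantity $\|r_e\|_1$ is comparable, up to constants, to the distance from $y_e$ to the line $\mathbb Ry_e^*$.

**Lemma 3** *On an open or closed sequence, every configuration $\theta$ admits numbers $s_1,\dots,s_L$ such that*
$$\sum_{z<L}|s_{z+1}-s_z|\le\frac{C\mathcal R}{D^2},\qquad\sum_{e\in J}|y_e(\theta)-s_zy_e^*|\le\frac{Cm}{D}\,\mathcal R\tag{11}$$
*for every set $J$ of measurements with at most $m$ incident to any node.*

*Proof* Let $\mathcal R_z$ be the contribution of link $z$ to $\mathcal R$. Define the cost of a quadruple as the sum of $\|r_e\|_1$ over its four measurements, plus $1/D$ times the sums of $\|r_e\|_1$ over the measurements of $E_z$ at each of its four nodes. The mean cost is $8\mathcal R_z/D^2$. So some good quadruple $(p,p',q,q')$ has cost $\nu\le8\beta\mathcal R_z/D^2$.

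Let $w_1,\dots,w_4$ be the true vectors from $p$ to $q$, from $p$ to $q'$, from $p'$ to $q$, and from $p'$ to $q'$. Then $w_4=w_2+w_3-w_1$. The corresponding vectors of $\theta$ satisfy the same relation and have the form $\lambda_iw_i+O(\nu)$. Hence
$$(\lambda_2-\lambda_4)w_2+(\lambda_3-\lambda_4)w_3-(\lambda_1-\lambda_4)w_1=O(\nu).$$
The determinant bound gives $|\lambda_i-\lambda_4|\le C\nu$. Put $s_z=\lambda_4$. For a suitable vector $b_z$, the displacement $u_z(n)=\theta_n-s_z\theta_n^*-b_z$ is $O(\nu)$ at the four nodes.

For any $n\in V_z$, the true lines joining $n$ to $p$ and to $p'$ meet at an angle whose sine is at least $\beta^{-6}$. Therefore
$$|u_z(n)|\le C\big(\nu+\|r_{pn}\|_1+\|r_{p'n}\|_1\big).$$
The same argument with $q,q'$ applies to $n\in V_{z-1}$. Summing gives
$$\sum_{n\in V_{z-1}\cup V_z}|u_z(n)|\le CD\nu\le C\mathcal R_z/D.\tag{12}$$
For $e\in E_z$, the quantity $|y_e-s_zy_e^*|$ is at most the sum of $|u_z|$ at the two ends of $e$. This proves the second bound in (11).

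For $q,q'\in V_z$,
$$|s_{z+1}-s_z|\,|\theta_q^*-\theta_{q'}^*|\le\sum_{n\in\{q,q'\}}\big(|u_z(n)|+|u_{z+1}(n)|\big).$$
At least a fraction $1/\beta$ of these pairs are at distance at least $\beta^{-3}$. Averaging and using (12) gives $|s_{z+1}-s_z|\le C(\mathcal R_z+\mathcal R_{z+1})/D^2$, which proves the first bound. ∎

The triangle inequality and (11) with $J=O$ give, for every $\theta$,
$$\Phi(\theta)\ge\sum_eg_ed_e+\mathcal R-2\sum_{e\in O}\|r_e\|_1\ge\sum_eg_ed_e+\Big(1-\frac{C\Delta}{D}\Big)\mathcal R.\tag{13}$$

**Lemma 4** *Consider an open sequence. For a configuration $\theta$, put $\alpha=\sum_ed_e(\theta)/\sum_ed_e^*$ and $v=\theta-\alpha\theta^*$. Then*
$$\max_e|y_e(v)|\le\frac{C\mathcal R(\theta)}{D},\qquad\frac1N\sum_e|y_e(v)|\le\frac{C\mathcal R(\theta)}{D^2}.\tag{14}$$
*If $\varepsilon\le c$, then with probability at least $1-P_0$, simultaneously for all $\theta$,*
$$\Phi(\theta)\ge\alpha\,\Phi(\theta^*)+\tfrac12\mathcal R(\theta).\tag{15}$$

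*Proof* Apply Lemma 3 to $v$, noting that $\mathcal R(v)=\mathcal R(\theta)$. Since $\sum_ed_e(v)=0$, (11) gives $|\sum_es_zd_e^*|\le C\mathcal R$. Thus a weighted mean of the $s_z$ is at most $C\mathcal R/N$ in absolute value. The bound on their variation then gives $\max_z|s_z|\le C\mathcal R/D^2$. Now (14) follows from (11), with $J$ a singleton or the set of all measurements.

Put $U_k=\sum_{z\le k}\sum_{e\in E_z}(g_e-\varepsilon)d_e^*$. Since $\Phi(\theta^*)=\sum_eg_ed_e^*$,
$$\begin{aligned}\sum_eg_ed_e(\theta)-\alpha\Phi(\theta^*)&=\sum_e(g_e-\varepsilon)d_e(v)\\&=\sum_zs_z(U_z-U_{z-1})+\sum_e(g_e-\varepsilon)\big(d_e(v)-s_zd_e^*\big).\end{aligned}$$
Summation by parts bounds the first sum in absolute value by $C\mathcal R\max_k|U_k|/D^2$. By (11), the second is at most $C(\Delta/D+\varepsilon)\mathcal R$ in absolute value.

With (13), this proves (15) whenever $\varepsilon$, $\Delta/D$ and $\max_k|U_k|/D^2$ are at most a small constant $c_1$. For $\varepsilon\le c_1/4$, Hoeffding's inequality gives $\mathbf P(\Delta>c_1D)\le2LDe^{-cD}$. Bernstein's inequality, with total variance at most $CS$, gives the other term of $P_0$. ∎

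### Proofs of Theorem 2 and Corollary 1

All feasible points of (4) have the same $\alpha>0$, and $\alpha\theta^*$ is feasible with value $\alpha\Phi(\theta^*)$. By (15), every solution has $\mathcal R=0$. By (14), it equals $\alpha\theta^*$.

For the corollary, apply the theorem to each single link, where $S\le D^2$. The links are regular with a constant depending only on $\beta$, so each fails with probability at most $4De^{-cD}$. Consecutive links share two nodes at distinct positions, which determine their relative scale and translation. A union bound finishes the proof. ∎

### Proof of Theorem 3

(a) The scene $\theta^*$ is feasible for (3), so (15) gives
$$\mathcal R(\hat\theta)\le2(1-\alpha)\Phi(\theta^*).$$
If $\Phi(\theta^*)>0$, then $\alpha\le1$, which is the inequality on depths. If $\Phi(\theta^*)=0$, every solution is exact by (14), and we adopt the normalization $\min_ed_e(\hat\theta)=1$ of [3], so that $\alpha=1$. (In this outlier-free case the LP leaves the scale free, so the depth inequality needs this convention.)

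We have $\Phi(\theta^*)\le2\beta|O|$, and feasibility gives $\alpha\ge1/\beta$. The error bound follows from (14) with $\lambda=1/\alpha$. Finally, take $e$ with $d_e^*=1$. Then
$$1-\alpha\le d_e(v)\le C\mathcal R/D\le C(1-\alpha)|O|/D .$$
If $|O|\le cD$, this forces $\alpha=1$ and $\mathcal R=0$, so $\hat\theta=\theta^*$.

(b) Let $(i,j)$ be the only measurement of depth one. Multiply the scene by $1-t$, and then move the point $j$ by $t(\theta_j^*-\theta_i^*)$. The depth of $(i,j)$ stays equal to one, and for small $t>0$ the other depths stay above one. The point $j$ occurs in at most $2D$ measurements, so the new objective is at most $(1-t)\Phi(\theta^*)+CtD$.

With probability at least $1-e^{-cS}$, we have $\Phi(\theta^*)\ge\sum_eg_e\ge S/2$. If $S/D$ is large enough, $\theta^*$ is then not optimal. Its other feasible multiples have a larger objective.

(c) Let $\theta^0$ be the given scene and put $\Lambda=64\beta^2$. Take the profile equal to $1$ for $z\le L/3$, equal to $\Lambda$ for $z\ge2L/3$, and linear in between. The condition $S\ge CD^2$ makes $L$ large, so Lemma 1 applies to the drift $\theta^*$ with $\kappa=C/L$. We have $y_e^*=y_e^0$ on a set $J_1$ and $y_e^*=\Lambda y_e^0$ on a set $J_2$, each of size at least $N/4$. With probability at least $1-3e^{-cS}$,
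$$|O|\ge S/2,\qquad\sum_eg_e\le2S,\qquad\sum_{e\in J_2}g_e\ge S/8 .$$
Since $\theta^0$ is feasible, on this event
$$\Phi(\hat\theta)\le\Phi(\theta^0)\le\sum_ed_e^0\,(g_e+C/L)\le3\beta S.$$

Suppose that $\operatorname{err}(\hat\theta,\theta^*)<c_0\varepsilon D/\Delta$ with $c_0$ small. As in (10), there is $\lambda>0$ such that $v=\lambda\hat\theta-\theta^*$ satisfies $\sum_e|y_e(v)|\le N/4$ and $\sum_{e\in O}|y_e(v)|\le Cc_0S$. On $J_1$ we have $\lambda\le\lambda d_e(\hat\theta)\le\beta+|y_e(v)|$, and averaging gives $\lambda\le2\beta$. Keeping only the outlier terms of the objective,
$$6\beta^2S\ge\Phi(\lambda\hat\theta)\ge\sum_eg_ed_e^*-C\sum_{e\in O}|y_e(v)|\ge(8\beta^2-Cc_0)S .$$
This is impossible for small $c_0$. ∎

### Proof of Theorem 4

Fix a small absolute constant $c_1$, and assume $\varepsilon\le c_1/4$. With the stated probability,
$$\Delta\le c_1D,\qquad\tfrac12\varepsilon D^2\le\sum_{e\in E_z}g_e\le2\varepsilon D^2\quad\text{for all }z.$$
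We work on this event.

Define $\theta'$ by (5) with the same vectors $\tau_z$, with $a_z'=n(1-2\mu)/k\ge1$ on $I_3$, and with $a_z'=1$ elsewhere. Then $\sum_za_z'\tau_z=0$, so $\theta'$ is a feasible closed configuration. Also $\sum_za_z'\le4n$. Its residuals $r_e$ vanish except on the first link of each stretch, where they are at most $Cn/k$. By the choice of $k$,
$$\Phi(\hat\theta)\le\Phi(\theta')\le8\varepsilon D^2n+CD^2n/k\le9\varepsilon D^2n.\tag{16}$$

Apply Lemma 3 to $\hat\theta$, and let $\bar d_z\ge1$ be its mean depth on link $z$. By (11),
$$\sum_z|\bar d_z-s_za_z|\le\frac{C\mathcal R}{D^2},\qquad\sum_eg_e|d_e-\bar d_z|\le C\Big(\frac\Delta D+\varepsilon\Big)\mathcal R .$$
For small $c_1$, (13) therefore gives $\Phi(\hat\theta)\ge\frac12\varepsilon D^2\sum_z\bar d_z+\frac12\mathcal R$. Comparing with (16),
$$\sum_z\bar d_z\le18n,\qquad\mathcal R\le18\varepsilon D^2n.$$

Let $m_z$ be the first coordinate of the displacement from the centroid of layer $z-1$ to that of layer $z$ in $\hat\theta$. Its true value is $a_z\tau_{z,1}$. Averaging over each link and using (11), we get for small $\varepsilon$
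$$\sum_z|m_z-\tau_{z,1}\bar d_z|\le C\mathcal R/D^2\le C\varepsilon n\le n/4 .$$
The sequence is closed, so $\sum_zm_z=0$. Since $\mu\le1/80$,
$$\sum_{z\in I_3}\bar d_z\ge\sum_{z\in I_1}\bar d_z-\mu\sum_z\bar d_z-\frac n4\ge n-\frac{18n}{80}-\frac n4\ge\frac n2 .$$
Jensen's inequality now gives $\|d(\hat\theta)\|_p\ge(kD^2)^{1/p}\,n/(2k)$, whereas $\|d(\theta^*)\|_p\le40\,(4nD^2)^{1/p}$. The result follows from $n/k\ge c\varepsilon L$. ∎
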